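# One Ladder Is Enough: Optimal Approximation Rates for CoFrNets

Claude

*Autonomous unpublished manuscript*

## Abstract

CoFrNets are linear combinations of continued fractions, called ladders, whose entries are affine functions of the input. Their known universality theorem gives no rate, uses an unbounded number of ladders, and allows input-dependent numerators, which the architecture itself does not have. In this paper we determine how fast CoFrNets approximate smooth functions. In dimension $p\ge2$, a single ladder of depth $d$, with unit numerators and no vanishing denominator, approximates every $s$-Hölder function uniformly with error $O((d\log d)^{-s/p})$. More generally, $L$ ladders of depth $d\ge\log L$ achieve $(N\log N)^{-s/p}$, where $N=Ld$. This beats every $N$-dimensional linear space by a logarithmic factor. We prove a matching lower bound, which holds even with affine numerators, poles and clipped reciprocals. In dimension one the logarithm disappears, and the exact order without clipping is $N^{-s}$.

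## 1 Introduction

> "... continued fractions are not only perfectly amenable to arithmetic, they are amenable to perfect arithmetic."

Gosper [1] wrote this against the common view that continued fractions are good for representing numbers but bad for computing with them. A similar question arises for the CoFrNet architecture of Puri et al. [2]. Its building block is the *ladder*
$$a_0(x)+\frac{1}{a_1(x)+}\,\frac{1}{a_2(x)+}\cdots\frac{1}{a_d(x)},$$
where the $a_k$ are affine functions of $x\in\mathbb R^p$. A ladder passes only one number from each rung to the next, so it is not obvious how much arithmetic it can do.

The main theorem of [2] says that linear combinations of finitely many continued fractions are dense in the continuous functions on a cube. The proof spends two continued fractions on each monomial. Combined with Jackson's theorem, it gives error $O(N^{-s/(p+1)})$ for functions of smoothness $s$, where $N=Ld$ is the number of ladders times their depth. It also uses affine numerators, and the usual conversion to unit numerators does not keep the denominators affine.

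We replace this density statement by the exact order of approximation. For $p\ge2$ and $d\ge\log L$, Theorem 3 shows that the worst-case error on the Hölder ball of smoothness $s$ is
$$\asymp\ (N\log 2N)^{-s/p}.$$
The upper bound uses only unit numerators, and no denominator vanishes anywhere on the cube. The lower bound covers a much larger class, which contains the one in [2]. The case $L=1$ is included. Thus one ladder of depth $N$ has, up to a constant, the best worst-case error among all networks with $Ld=N$.

The construction rests on one observation: a ladder can put any number of fractions over a common denominator, at a cost linear in their total size. This lets us use a device of Lupanov from Boolean complexity, so that each rung carries about $\log N$ bits of information on the target.

In summary, our contributions are the exact rate above, the exact rate $N^{-s}$ in dimension one, and a single-ladder bound for a prescribed clipping threshold that is optimal up to a logarithmic factor (Proposition 1).

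## 2 Related Work

**Continued Fraction Architectures.** CoFrNets [2] have since been adapted to language models [3, 4]. Wang et al. [5] use polynomial entries and state a root-exponential bound for piecewise analytic functions of one projected variable. We know of no earlier determination of the rate of ladders on multivariate smoothness classes. Sums of $L$ ladders of depth one are shallow networks, and Mhaskar's finite-difference argument [6] gives them the rate $L^{-s/p}$. We reuse it for bounded depth.

**Algebraic Complexity.** The closest earlier technique is that of Bringmann, Ikenmeyer and Zuiddam [7]. They show that for every polynomial $g$, the matrix $\left(\begin{smallmatrix}g&1\\1&0\end{smallmatrix}\right)$ is a limit of products of such matrices with affine entries. The number of factors is polynomial in the formula size of $g$. Density of single ladders, read as rational functions with no condition on intermediate denominators, already follows from this. Parts (a) and (c) of our Lemma 1 are pole-free versions of their addition and multiplication rules. A sharp rate cannot afford polynomial overhead, and Lemma 3 supplies the linear bound we need. Recovering a sum of fractions by differentiating a product is the familiar logarithmic derivative trick.

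**Logarithmic Gains.** The grouping in Lemma 5 is Lupanov's decomposition of a Boolean matrix [8]. Gashkov [9] studied the complexity of approximating function classes by circuits and formulas over continuous bases. Rates with sharp logarithmic factors are known for ReLU networks [10, 11], and networks with rational activations are studied in [12, 13]. All these models can hold several intermediate values at once, whereas a ladder holds one.

**Lower Bounds.** We follow the sign-counting method of Warren [14], as applied to parametrized computations by Goldberg and Jerrum [15].

## 3 Preliminaries

We work on $\chi=[-1,1]^p$; an affine change of variables gives any other cube. Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the (essential) supremum norm. The positive constants $c,C$ depend only on $p$ and $s$ and may change from line to line.

For $\epsilon\ge0$, put $\rho_\epsilon(z)=\operatorname{sgn}(z)/\max(|z|,\epsilon)$ for $z\ne0$, and $\rho_\epsilon(0)=0$. Thus $\rho_0$ is the reciprocal, and $\epsilon>0$ gives the clipped reciprocal used for training in [2].

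**Definition 1.** *(Ladders)* A *general ladder* of depth $d$ and threshold $\epsilon$ is given by affine functions $a_0,\dots,a_d,b_1,\dots,b_d$. Its *tails* are
$$u_d=a_d,\qquad u_k=a_k+b_{k+1}\,\rho_\epsilon(u_{k+1})\quad(0\le k<d),$$
and its value is $u_0$. It is *canonical* if every $b_k=1$. It is *pole-free* if it is canonical, $\epsilon=0$, and $u_1,\dots,u_d$ have no zero on $\chi$.

Let $\mathcal P_{L,d}$ be the set of linear combinations of at most $L$ pole-free ladders of depth at most $d$. Define $\mathcal G^\epsilon_{L,d}$ in the same way from general ladders of threshold $\epsilon$, and put $\mathcal G_{L,d}=\bigcup_{\epsilon\ge0}\mathcal G^\epsilon_{L,d}$. Then
$$\mathcal P_{L,d}\subset\mathcal G^0_{L,d}\subset\mathcal G_{L,d}.$$
The continued fractions in the theorem of [2] are general ladders of threshold $0$.

**Definition 2.** *(Worst-Case Error)* For $s>0$, let $\mathcal B^s$ be the set of functions on $\chi$ whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by 1, with those of top order Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant 1. For a class $\mathcal A$, put
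$$E(\mathcal A)=\sup_{f\in\mathcal B^s}\ \inf_{g\in\mathcal A}\|f-g\|.$$

Replacing $\mathcal A$ by its uniform closure $\overline{\mathcal A}$ does not change $E(\mathcal A)$. We use two classical results.

**Theorem 1.** *(Jackson's Theorem; see [16])* For every $f\in\mathcal B^s$ and integer $m\ge1$, some polynomial of total degree at most $m$ is within $Cm^{-s}$ of $f$ on $\chi$.

**Theorem 2.** *(Sign Counting [14, 15])* If $K\ge V$, then $K$ real polynomials of degree at most $D\ge1$ in $V$ variables take at most $(8eDK/V)^V$ sign vectors in $\{-1,0,1\}^K$. In particular, the number is at most $(8eDK)^V$ for every $K\ge1$.

## 4 Ladder Arithmetic

In this section we read a ladder from the bottom up, as a program acting on one register $t$. We ask how many steps it takes to add a given function of $x$ to the register.

**Programs.** A *move* is either $t\mapsto1/t$, or $t\mapsto\lambda t+a(x)$ with $\lambda\ne0$ constant and $a$ affine. A *program* is a finite sequence of moves. It is *safe* on $Z\subset\chi\times\mathbb R$ if it never inverts zero when started from a pair $(x,t)\in Z$.

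**Definition 3.** *(Cost)* Let $\Phi$ be continuous on a relatively open set $U\subset\chi\times\mathbb R$. We call $\Phi$ *realizable in $m$ moves* if, on each compact $Z\subset U$, it is a uniform limit of outputs of programs that have at most $m$ moves and are safe on $Z$. For $g\in C(\chi)$, let $\operatorname{cost}(g)$ be the least $m\ge1$ such that $t+g(x)$ is realizable in $m$ moves on $\chi\times\mathbb R$, or $\infty$ if there is none.

If $\Phi$ and $\Psi$ are realizable in $m$ and $m'$ moves, then $\Psi(x,\Phi(x,t))$ is realizable in $m+m'$ moves on the set where it is defined. Indeed, let $Z$ be a compact subset of that set. Its image under $(x,t)\mapsto(x,\Phi(x,t))$ has a compact neighborhood $Z'$ in the domain of $\Psi$. Approximate $\Psi$ on $Z'$, approximate $\Phi$ on $Z$ closely enough that the image stays in $Z'$, and use the uniform continuity of $\Psi$ on $Z'$.

**Lemma 1.** *Let $g,h,Q\in C(\chi)$, where $Q$ has no zero on $\chi$.*

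*(a) Affine functions have cost 1. We have $\operatorname{cost}(g+h)\le\operatorname{cost}(g)+\operatorname{cost}(h)$, and $\operatorname{cost}(\lambda g)\le\operatorname{cost}(g)+2$ for $\lambda\in\mathbb R$. A uniform limit of functions of cost at most $m$ has cost at most $m$.*

*(b) $\operatorname{cost}(Q^2g)\le\operatorname{cost}(g)+2\operatorname{cost}(Q)+8$.*

*(c) $\operatorname{cost}(gh)\le C(\operatorname{cost}(g)+\operatorname{cost}(h))$.*

*(d) A polynomial of degree at most $n$ in one coordinate $x_i$ has cost at most $C(n+1)$.*

*Proof.* (a) To add $\lambda g$ with $\lambda\neq0$, divide by $\lambda$, add $g$, and multiply by $\lambda$. The rest follows from the definition and composition.

(b) For $\delta>0$, do the following in order: multiply by $\delta$, add $Q$, invert, add $-\delta g$, invert, add $-Q$, divide by $\delta$. By (a), this is realizable in $\operatorname{cost}(g)+2\operatorname{cost}(Q)+8$ moves. With $z=Q+\delta t$, the result is
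$$\frac1\delta\left(\frac{z}{1-\delta gz}-Q\right)=\frac{t+gQz}{1-\delta gz}.$$
Fix a compact subset of $\chi\times\mathbb R$. For small $\delta$, neither $z$ nor $1-\delta gz$ vanishes on it, so both inversions are defined. As $\delta\to0$, the result tends uniformly to $t+Q^2g$.

(c) For small $\delta$ the function $1+\delta g$ has no zero, and $((1+\delta g)^2h-h)/(2\delta)\to gh$ uniformly. Apply (a) and (b).

(d) If $n\ge2$, write the polynomial as $a+(x_i+2)^2g_1$, with $a$ affine and $\deg g_1\le n-2$. Its cost is at most $\operatorname{cost}(g_1)+11$. Induct on $n$. ∎

It is essential that $\operatorname{cost}(g)$ has coefficient one in (b). We will apply (b) arbitrarily many times in succession, whereas we nest (c) only a bounded number of times.

**Lemma 2.** *If $\operatorname{cost}(g)\le d$, then $g\in\overline{\mathcal P_{1,d}}$. If moreover $g$ has no zero, then $1/g\in\overline{\mathcal P_{1,d+1}}$.*

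*Proof.* Run a program that is safe on $\chi\times\{0\}$, starting from $t=0$. We claim that the register always holds a pole-free ladder, whose depth is the number of inversions so far. Adding an affine function changes only $a_0$. Multiplying by $\lambda\neq0$ amounts to multiplying each $a_k$, and hence each tail $u_k$, by $\lambda^{(-1)^k}$. Inverting a zero-free ladder $u$ gives the pole-free ladder $0+1/u$. This proves the claim, and both statements follow. ∎

**Sums of Fractions.** A *fraction* is an expression $P/Q$, where $P,Q\in C(\chi)$ and $Q$ has no zero. Its *weight* is $\operatorname{cost}(P)+\operatorname{cost}(Q)$.

**Lemma 3.** *There is an absolute integer constant $C_0$ with the following property. Let $F=\sum_jP_j/Q_j$ be a finite sum of fractions of total weight at most $\Omega\in\mathbb N$, and let $W=\prod_jQ_j$. Then*
$$\operatorname{cost}(W^2F)\le C_0\Omega\qquad\text{and}\qquad F\in\overline{\mathcal P_{2,\,C_0\Omega}}.$$

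*Proof.* For small $\delta\ge0$, no $Q_j+\delta P_j$ has a zero. Starting from the constant 1 and applying Lemma 1(b) once for each $j$, we find that $S_\delta=\prod_j(Q_j+\delta P_j)^2$ has cost at most
$$1+\sum_j\bigl(2\operatorname{cost}(Q_j)+2\operatorname{cost}(P_j)+12\bigr)\le9\Omega.$$
As $\delta\to0$, we have $(S_\delta-S_0)/(2\delta)\to W^2F$ uniformly. The first claim follows from Lemma 1(a).

Since $W^2=S_0$, Lemma 1(a) and (c) now show that $W^2$ and $W^2+\delta W^4F$ have cost $O(\Omega)$, uniformly in $\delta$. Both are zero-free for small $\delta$, and
$$\frac1\delta\left(\frac1{W^2}-\frac1{W^2+\delta W^4F}\right)=\frac F{1+\delta W^2F}\longrightarrow F$$
uniformly. Lemma 2 gives the second claim. ∎

**Keeping Away from Poles.** By compactness, a pole-free ladder is unchanged by clipping once $\epsilon$ is small enough. The next result, proved in the appendix, handles a threshold fixed in advance, such as the value $0.1$ used in [2].

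**Proposition 1.** *Let $0<\epsilon<1$. For every $f\in\mathcal B^s$ and $d\ge1$, there are $\lambda\in\mathbb R$ and a pole-free ladder $u_0$ of depth at most $d$ such that $|u_k|>\epsilon$ on $\chi$ for all $k\ge1$, and $\|f-\lambda u_0\|\le Cd^{-s/p}$.*

## 5 Optimal Approximation

We now prove the main result, Theorem 3. The preparation has three steps: i) we approximate polynomials by a few sums of rational kernels with coefficients $\pm1$; ii) we show that these sums cost less than their number of terms; and iii) for the lower bound, we count the sign vectors a network can produce.

**Definition 4.** *(Kernels and Sign Sums)* Given integers $m,\beta\ge1$, put $n=2m\beta$, $r=e^{-1/m}$, and $\varphi_l=2\pi l/n$ for $l\in[n]$. Let $\Delta(\theta)=1-2r\cos\theta+r^2$, and let $\kappa=(1-r^2)/\Delta$ be the Poisson kernel. Define functions on $[-1,1]$ by
$$R_l(\cos\theta)=\frac{\kappa(\theta-\varphi_l)+\kappa(\theta+\varphi_l)}{2n},\qquad q_l(\cos\theta)=\Delta(\theta-\varphi_l)\Delta(\theta+\varphi_l),\qquad w=\prod_{l=1}^nq_l.$$
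For an array $\sigma\in\{\pm1\}^{[n]^p}$, put
$$F_\sigma(x)=\sum_{l\in[n]^p}\sigma_l\prod_{i=1}^pR_{l_i}(x_i),\qquad F^*_\sigma(x)=F_\sigma(x)\prod_{i=1}^pw(x_i)^2.$$

An even trigonometric polynomial is a polynomial in $\cos\theta$. Hence $q_l$ is a quadratic that is positive on $[-1,1]$, and $R_l=v_l/q_l$ with $v_l$ affine. The expansion $\kappa(\theta)=\sum_jr^{|j|}e^{\mathrm ij\theta}$ and the identity $\prod_l(1-ze^{\pm\mathrm i\varphi_l})=1-z^n$ give
$$R_l>0,\qquad\sum_lR_l\le\frac{1+e^{-2\beta}}{1-e^{-2\beta}}\le2,\qquad w(\cos\theta)=\bigl|1-e^{-2\beta}e^{\mathrm in\theta}\bigr|^4.\tag{1}$$
Consequently
$$\|F_\sigma-F_\sigma^*\|\le Ce^{-2\beta}.\tag{2}$$
The common denominator $w$ is close to 1, so a single ladder will not need to divide by it.

**Lemma 4.** *Let $g$ be a polynomial of degree at most $m$ in each variable. There are arrays $\sigma^1,\dots,\sigma^\beta$ and reals $\lambda_1,\dots,\lambda_\beta$ such that both $\sum_j\lambda_jF_{\sigma^j}$ and $\sum_j\lambda_jF^*_{\sigma^j}$ are within $C2^{-\beta}\|g\|$ of $g$.*

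*Proof.* First let $p=1$, and put $G(\theta)=g(\cos\theta)$. On trigonometric polynomials of degree at most $m$, let $\Lambda$ multiply the $j$th Fourier coefficient by $r^{-|j|}=e^{|j|/m}$. Then $\Lambda=\exp(I-S)$, where $S$ is the Fejér mean with multipliers $1-|j|/m$. Since $S$ has norm 1 in the supremum norm, $\|\Lambda\|\le e^2$.

The function $H=\Lambda G$ is real and even. Define $Tg=\sum_lH(\varphi_l)R_l$. Fix $\theta$, and put $h(\varphi)=H(\varphi)\kappa(\theta-\varphi)$. Then $G(\theta)=\hat h(0)$. Since $H$ is even and the nodes are symmetric,
$$Tg(\cos\theta)=\frac1n\sum_lh(\varphi_l)=\sum_{j\in n\mathbb Z}\hat h(j).$$

The function $h$ is analytic for $|\operatorname{Im}\varphi|<1/m$. On the lines $\operatorname{Im}\varphi=\pm1/(2m)$, the maximum principle gives $|H|\le e^{1/2}\|H\|$. Factor $\Delta(\psi)=(1-re^{\mathrm i\psi})(1-re^{-\mathrm i\psi})$. By Cauchy–Schwarz and Parseval, the mean of $|\kappa(\theta-\varphi)|$ over a period of either line is at most
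$$\frac{1-r^2}{\sqrt{(1-r)(1-r^3)}}\le2.$$
Shifting the contour gives $|\hat h(j)|\le C\|g\|e^{-|j|/(2m)}$. As $n=2m\beta$, we obtain $\|Tg-g\|\le Ce^{-\beta}\|g\|$. Also $\|Tg\|\le2e^2\|g\|$ by (1).

For general $p$, let $T_i$ be $T$ acting in the variable $x_i$. It does not raise the degree in the other variables. Therefore
$$T_p\cdots T_1g-g=\sum_{i=1}^p(T_i-I)T_{i-1}\cdots T_1g$$
has norm at most $Ce^{-\beta}\|g\|$. Moreover $T_p\cdots T_1g=\sum_lc_l\prod_iR_{l_i}(x_i)$, with $|c_l|\le M:=e^{2p}\|g\|$.

Every number in $[-1,1]$ is within $2^{-\beta}$ of a sum $\sum_{j=1}^\beta\pm2^{-j}$. So we may take $\lambda_j=M2^{-j}$ and choose signs with $|c_l-\sum_j\lambda_j\sigma^j_l|\le M2^{-\beta}$. By (1), this rounding changes the function by at most $2^pM2^{-\beta}$. This proves the first bound, and (2) gives the second. ∎

To treat all dimensions together, for $1\le D\le\infty$ and $z\ge1$ put
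$$\gamma_D(z)=\begin{cases}\min(D,z),&p\ge2,\\1,&p=1.\end{cases}$$

**Lemma 5.** *For every array $\sigma$, the following hold.*

*(a) For each integer $D\ge1$, $F_\sigma$ is a sum of fractions, each of weight at most $CD$, with total weight at most $Cn^p/\gamma_D(\log n)$.*

*(b) $\operatorname{cost}(F^*_\sigma)\le Cn^p/\gamma_\infty(\log n)$.*

*Proof.* If $p=1$, use the $n$ fractions $\sigma_lv_l/q_l$. They have bounded weight, and Lemma 3 gives (b).

Let $p\ge2$. Put $k=\min(D,\lceil\frac12\log n\rceil)$, taking $D=\infty$ for part (b). Then $k\ge\frac12\gamma_D(\log n)$, $k\le n$, and $k2^k\le Cn$. Partition $[n]$ into $\lceil n/k\rceil$ sets $B$ of size at most $k$. For $A\subset[n]$, write $q_A=\prod_{l\in A}q_l$.

Fix $B$ and $l'=(l_3,\dots,l_p)$. Sort the indices $l_1\in[n]$ into at most $2^k$ classes, according to the vector $\tau=(\sigma_{l_1,l_2,l'})_{l_2\in B}$. Cut each class into sets of size $k$ and at most one smaller set. This partitions $[n]$ into at most $n/k+2^k\le Cn/k$ sets $A$. On each $A\times B$ the sum factors:
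$$\sum_{l_1\in A,\,l_2\in B}\sigma_{l_1,l_2,l'}R_{l_1}(x_1)R_{l_2}(x_2)=\Bigl(\sum_{l_1\in A}R_{l_1}(x_1)\Bigr)\Bigl(\sum_{l_2\in B}\tau_{l_2}R_{l_2}(x_2)\Bigr)=\frac{U_A(x_1)V_A(x_2)}{q_A(x_1)q_B(x_2)}.\tag{3}$$
The four univariate polynomials on the right have degree at most $2k$.

(a) Multiply (3) by $\prod_{i\ge3}R_{l_i}(x_i)$. The numerator and the denominator are each a product of $p$ univariate polynomials of degree at most $2k$. By Lemma 1(c) and (d), this fraction has weight at most $Ck$. Summing over $A$, $B$ and $l'$ gives $F_\sigma$, and there are at most $Cn^p/k^2$ terms.

(b) We clear denominators one variable at a time. For fixed $B$ and $l'$, the sets $A$ partition $[n]$, so $\prod_Aq_A=w$. By Lemma 3,
$$X_{B,l'}=w(x_1)^2\sum_A\frac{U_A(x_1)V_A(x_2)}{q_A(x_1)}$$
has cost at most $Cn$. Likewise $\prod_Bq_B=w$, so
$$Y^{(2)}_{l'}=w(x_2)^2\sum_B\frac{X_{B,l'}}{q_B(x_2)}$$
has cost at most $Cn^2/k$. For $i=3,\dots,p$ in turn, Lemmas 1(c) and 3 show that
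$$Y^{(i)}_{l_{i+1},\dots,l_p}=w(x_i)^2\sum_{l_i=1}^n\frac{v_{l_i}(x_i)\,Y^{(i-1)}_{l_i,\dots,l_p}}{q_{l_i}(x_i)}$$
has cost at most $Cn^i/k$. Finally, $Y^{(p)}=F_\sigma^*$. ∎

**Lemma 6.** *Let $N=Ld$. On any $K$ points of $\chi$, the functions in $\mathcal G_{L,d}$ take at most $(CKN)^{CN}$ sign vectors.*

*Proof.* Absorb the output coefficient of each ladder into $a_0$ and $b_1$, and pad with zeros so that there are exactly $L$ ladders of depth $d$. The class then has at most $CN$ real parameters, counting $\epsilon$.

Fix one point and one ladder. We list pairs $(A,B)$ of polynomials in the parameters. At each level $k$, start with $(a_k,1)$ and, if $k<d$, also with $(\epsilon a_k\pm b_{k+1},\epsilon)$. Continue every pair $(A,B)$ at level $j+1$ to the pair $(a_jA+b_{j+1}B,\,A)$ at level $j$. This gives $O(d^2)$ pairs, of degree at most $d+2$. Call $A$, $B$ and $A^2-\epsilon^2B^2$, over all these pairs, the *tests*.

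We claim that the signs of the tests select, at each level $j$, a pair with $B\ne0$ and $u_j=A/B$. At level $d$, select $(a_d,1)$. Given the selected pair $(A,B)$ at level $j+1$, there are three cases.

- If $A=0$, select $(a_j,1)$.
- If $A\ne0$ and $A^2\ge\epsilon^2B^2$, select the continuation of $(A,B)$.
- Otherwise $0<|u_{j+1}|<\epsilon$, and we select $(\epsilon a_j+\operatorname{sgn}(AB)b_{j+1},\epsilon)$.

Over all points and ladders there are $O(KLd^2)$ tests. By Theorem 2, their signs split the parameter space into at most $(CKN)^{CN}$ sets. On each set, the output at each point is a fixed expression $\sum_{i=1}^LA_i/B_i$. Its sign is that of the polynomial $(\prod_iB_i)^2\sum_iA_i/B_i$, which has degree at most $2L(d+2)$. A second application of Theorem 2 gives at most $(CKN)^{CN}$ output sign vectors on each set. ∎

**Theorem 3.** *(Rate Theorem) Let $s>0$ and $L,d\ge1$, and put $N=Ld$.*

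*(a) If $p\ge2$, then*
$$c\,(N\log2N)^{-s/p}\ \le\ E(\mathcal G_{L,d})\ \le\ E(\mathcal P_{L,d})\ \le\ C\,\bigl(N\min(d,\log2N)\bigr)^{-s/p}.$$
*In particular, both errors have exact order $(N\log2N)^{-s/p}$ whenever $d\ge\log L$. For a single ladder,*
$$E(\mathcal P_{1,d})\asymp(d\log2d)^{-s/p}.$$

*(b) If $p=1$, then $cN^{-s}\le E(\mathcal G^0_{L,d})\le E(\mathcal P_{L,d})\le CN^{-s}$.*

*Proof.* If $d\ge\log L$, then $\log2N=\log L+\log 2d\le2d$. So the exact orders in (a) follow from the displayed inequalities.

*Upper bounds.* We must show that $E(\mathcal P_{L,d})\le C(N\gamma_d(\log2N))^{-s/p}$.

Let $f\in\mathcal B^s$, and let $J\ge0$ be an integer to be chosen. By Theorem 1 there are polynomials $f_j$ of degree at most $2^j$ with $\|f-f_j\|\le C2^{-js}$. Put $g_0=f_0$ and $g_j=f_j-f_{j-1}$, so that $\|g_j\|\le C2^{-js}$. For $0\le j\le J$, apply Lemma 4 to $g_j$ with
$$m_j=2^j,\qquad\beta_j=\lceil s+1\rceil(J-j+1),\qquad n_j=2^{j+1}\beta_j.$$
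Summing over $j$ gives a linear combination $F$ of sign sums, and the corresponding combination $F^*$ of starred sums. Each differs from $f$ by at most
$$C2^{-Js}+C\sum_{j=0}^J2^{-js}\,2^{-(s+1)(J-j)}\le C2^{-Js}.\tag{4}$$

We have $\log n_j\ge j+1$ and $\gamma_D(J+1)\le(J-j+1)\gamma_D(j+1)$. Hence, for $1\le D\le\infty$,
$$\sum_{j=0}^J\frac{\beta_jn_j^p}{\gamma_D(\log n_j)}\le\frac C{\gamma_D(J+1)}\sum_{j=0}^J(J-j+1)^{p+2}2^{jp}\le\frac{C2^{Jp}}{\gamma_D(J+1)}.$$
By Lemmas 1(a) and 5, and since $\gamma_D\le\gamma_\infty$, there is an integer $C_1=C_1(p,s)$ such that for every integer $D\ge1$:

1. $\operatorname{cost}(F^*)\le C_12^{Jp}/\gamma_D(J+1)$;
2. $F$ is a sum of fractions, each of weight at most $C_1D$, with total weight at most $C_12^{Jp}/\gamma_D(J+1)$.

Suppose first that $d\ge d_0:=2C_0C_1$. Put $D=\lfloor d/d_0\rfloor$ and $L'=\max(1,\lfloor L/2\rfloor)$. Let $J\ge0$ be the largest integer with
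$$2^{Jp}\le L'D\,\gamma_D(J+1).$$
It exists because $J=0$ qualifies and large $J$ do not.

If $L=1$, then $\operatorname{cost}(F^*)\le C_1D\le d$. Lemma 2 gives $F^*\in\overline{\mathcal P_{1,d}}$.

If $L\ge2$, the fractions of $F$ have total weight at most $C_1DL'$. Collect them into groups, closing a group as soon as its weight reaches $C_1D$. This produces at most $L'$ groups, each of weight at most $2C_1D$. By Lemma 3, the sum of each group lies in $\overline{\mathcal P_{2,d}}$. Hence $F\in\overline{\mathcal P_{L,d}}$.

In both cases, the maximality of $J$ gives
$$2^{(J+1)p}>L'D\,\gamma_D(J+2)\ge cN\gamma_d(J+2)\ge cN.$$
The last bound implies $J+2\ge c\log2N$. The middle one then gives $2^{Jp}\ge cN\gamma_d(\log2N)$, and (4) is the required estimate.

Now suppose that $d<d_0$. It suffices to obtain error $CL^{-s/p}$ with depth one, and we argue as in [6]. We have
$$|\alpha|!\,x^\alpha=\partial_y^\alpha(1-y\cdot x)^{-1}\big|_{y=0}.$$
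For $|\alpha|\le m$, the forward difference quotients with step $\delta$ use only the points $y\in\delta\{0,\dots,m\}^p$. They converge uniformly on $\chi$ as $\delta\to0$. So every polynomial of degree at most $m$ lies in $\overline{\mathcal P_{(m+1)^p,1}}$. If $L\ge2^p$, apply Theorem 1 with $m=\lfloor L^{1/p}\rfloor-1$. Otherwise use the zero function.

*Lower bounds.* Divide $\chi$ into $K=M^p$ equal subcubes. Fix a smooth function that is supported in the interior of $\chi$ and equals 1 near the origin. Let $\psi_1,\dots,\psi_K$ be its rescaled copies in the subcubes. For a small $c_0=c_0(p,s)>0$, all the functions
$$f_\sigma=c_0M^{-s}\sum_{l=1}^K\sigma_l\psi_l,\qquad\sigma\in\{\pm1\}^K,$$
belong to $\mathcal B^s$.

Suppose that $E(\mathcal G_{L,d})<c_0M^{-s}$. Then for each $\sigma$, some $g_\sigma\in\mathcal G_{L,d}$ has sign $\sigma_l$ almost everywhere on $\{\psi_l=1\}$, for all $l$. Choose one point in each of these $K$ sets, avoiding the finitely many exceptional null sets. Lemma 6 gives $2^K\le(CKN)^{CN}$, and hence $K\le C_2N\log2N$ for some $C_2=C_2(p)$. Taking the least $M$ with $M^p>C_2N\log2N$ proves the lower bound in (a).

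Finally, let $p=1$ and $\epsilon=0$. By downward induction, each tail $u_k$ agrees outside a finite set with a ratio of polynomials of degree at most $d-k+1$. A member of $\mathcal G^0_{L,d}$ therefore agrees almost everywhere with a ratio of polynomials of degree at most $L(d+1)\le2N$. Such a ratio has at most $4N$ sign changes. Take $M=4N+2$ and alternating signs $\sigma$. Then no member of $\mathcal G^0_{L,d}$ is at distance less than $c_0M^{-s}$ from $f_\sigma$, which proves (b). ∎

**Remark.** Smooth functions are dense in $C(\chi)$, so single pole-free ladders are dense in $C(\chi)$. Theorem 3 also shows that for $p\ge2$ and $d\ge\log L$, affine numerators, poles and clipping together improve the worst-case error by at most a constant factor.

**Compactness of Representation.** For $p\ge2$, a single ladder reaches a small accuracy $\eta$ on $\mathcal B^s$ with $\Theta(\eta^{-p/s}/\log(1/\eta))$ parameters. The construction of [2], applied to Jackson polynomials, uses on the order of $\eta^{-(p+1)/s}$. Any fixed linear space needs dimension at least $c\eta^{-p/s}$. This follows from the bump argument above, because a linear space that takes all sign vectors on $K$ points has dimension at least $K$.

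## 6 Discussion

We have found the exact order of approximation of Hölder functions by CoFrNets. The result covers all unclipped networks in dimension one, and all networks with $d\ge\log L$ in higher dimensions. A single canonical ladder without poles attains the optimum.

Two cases remain open, each by at most a logarithmic factor. The first is that of very wide, shallow networks with $d=o(\log L)$, where the bounds in Theorem 3(a) differ. The second is that of a single ladder whose clipping threshold $0<\epsilon<1$ is fixed in advance. For $p\ge2$, Theorem 3 and Proposition 1 place its error between $c(d\log2d)^{-s/p}$ and $Cd^{-s/p}$.

Our results concern representation and say nothing about training. The constructions use difference quotients, so some weights are very large, and we have not tracked how the constants depend on $p$. It would be interesting to know whether the logarithmic gain survives a bound on the weights.

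## References

[1] R. W. Gosper. Continued fraction arithmetic. Unpublished manuscript.

[2] I. Puri, A. Dhurandhar, T. Pedapati, K. Shanmugam, D. Wei, and K. R. Varshney. CoFrNets: Interpretable neural architecture inspired by continued fractions. *NeurIPS*, 2021. arXiv:2506.05586.

[3] A. Dhurandhar, V. Chenthamarakshan, D. Wei, T. Pedapati, K. Natesan Ramamurthy, and R. Nair. CoFrGeNet: Continued fraction architectures for language generation. arXiv:2601.21766, 2026.

[4] A. Dhurandhar, V. Chenthamarakshan, K. Natesan Ramamurthy, D. Wei, and R. Nair. Non-expanding gated continued fraction architecture for feedforward layers in language models. arXiv:2611.26835, 2026.

[5] C. Wang, X. Zhou, R. Hou, X. Cheng, and R. Ding. CFNN: Continued fraction neural network. arXiv:2603.20634, 2026.

[6] H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8:164–177, 1996.

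[7] K. Bringmann, C. Ikenmeyer, and J. Zuiddam. On algebraic branching programs of small width. *J. ACM*, 65(5), 2018. arXiv:1702.05328.

[8] O. B. Lupanov. On rectifier and switching-and-rectifier circuits. *Dokl. Akad. Nauk SSSR*, 111:1171–1174, 1956.

[9] S. B. Gashkov. Complexity of approximate realization of certain classes of functions of several variables by means of schemes and formulas in certain bases consisting of continuous functions. *Vestnik Moskov. Univ. Ser. 1 Mat. Mekh.*, no. 3, 48–57, 1986.

[10] Z. Shen, H. Yang, and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.*, 157:101–135, 2022.

[11] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

[12] N. Boullé, Y. Nakatsukasa, and A. Townsend. Rational neural networks. *NeurIPS*, 2020.

[13] M. Tang and A. Townsend. Rational neural networks have expressivity advantages. arXiv:2602.12390, 2026.

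[14] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.

[15] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[16] A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

## Appendix A: Proof of Proposition 1

By Theorem 1, it suffices to show that every polynomial $g$ of total degree at most $m\ge1$ is a uniform limit of multiples of ladders of depth at most $Cm^p$ whose tails satisfy the stated bound. For bounded $d$, the zero function suffices. The idea is suggested by the gradient formula of [2], in which the derivatives of a ladder are, up to sign, squared ratios of continuants.

**A tree of ladders.** Choose $\xi$ with $1<\xi<1/\epsilon$. The interval $I=[1-1/\xi,\ \xi-1]$ has positive length; let $\mu$ be its midpoint. Let $Y$ be the set of linear forms $x_i$ and $x_i+x_j$ with $i<j$. Choose $\eta>0$ so small that $a_y=\mu+\eta y$ maps $\chi$ into $I$ for every $y\in Y$.

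For words $v$ over the alphabet $Y$, define
$$t_\emptyset=1,\qquad t_{vy}=a_y+1/t_v.$$
By induction, $1\le t_v\le\xi$ on $\chi$. Let $K_v$ be the product of $t_{v'}$ over all prefixes $v'$ of $v$, including $v$ itself. Then $K_{vy}=a_yK_v+K_{v^-}$, where $v^-$ is $v$ without its last letter and $K_{\emptyset^-}=1$. So for $v=y_1\cdots y_j$, the function $K_v$ is a polynomial of degree $j$, with top homogeneous part $\eta^j\prod_iy_i$.

Let $\mathcal T$ consist of the words formed by $\alpha_1$ letters $x_1$, then $\alpha_2$ letters $x_2$, and so on up to $x_p$, with $|\alpha|\le m$, followed by at most $p$ arbitrary letters. This set is closed under taking prefixes, so it is a rooted tree. It has at most $Cm^p$ vertices.

**Spanning the polynomials.** A monomial of degree at most $m$ is the product of some $x^{2\alpha}$, at most $p/2$ factors $x_ix_j$ with $i<j$, and at most one further variable. Since $2x_ix_j=(x_i+x_j)^2-x_i^2-x_j^2$, it is a linear combination of the top homogeneous parts of polynomials $hK_v^2$ of the same degree, with $v\in\mathcal T$ and $h\in\{1,x_1,\dots,x_p\}$. By induction on the degree,
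$$g=\sum_{v\in\mathcal T}h_vK_v^2\qquad\text{with each }h_v\text{ affine}.$$

**Traversing the tree.** Start from $t=1$ and traverse $\mathcal T$ depth first, ending at the root. Update the register as follows.

- On descending an edge labelled $y$, apply $t\mapsto a_y+1/t$.
- On ascending that edge, apply the inverse map $t\mapsto1/(t-a_y)$.
- On first visiting a vertex $v$, including the root, apply $t\mapsto1/\bigl(1/t-(-1)^{|v|}\delta h_v\bigr)$.

This uses only additions of affine functions and at most $4|\mathcal T|$ inversions. The output $\Phi_\delta$ is therefore a canonical ladder of depth at most $4|\mathcal T|$. Its tails $u_k$ with $k\ge1$ are exactly the quantities that were inverted.

When $\delta=0$, the register holds $t_v$ at every visit to $v$. Each inverted quantity is then some $t_v$ or $1/t_v$, so it is at least $1/\xi>\epsilon$. By compactness, all inverted quantities exceed $\epsilon$ on $\chi$ for small $|\delta|$, and $\Phi_\delta(x)$ is smooth in $(\delta,x)$ there.

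It remains to differentiate at $\delta=0$. The step at $v$ has $\delta$-derivative $(-1)^{|v|}h_vt_v^2$. At $\delta=0$, all later steps cancel except for the $|v|$ ascents from $v$ to the root. An ascent that arrives at $v'$ has $t$-derivative $-t_{v'}^2$. By the chain rule, the step at $v$ contributes $h_vK_v^2$. Hence $\Phi_\delta=1+\delta g+O(\delta^2)$ uniformly on $\chi$. Take $u_0=\Phi_\delta-1$ and $\lambda=1/\delta$, and let $\delta\to0$. ∎
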